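\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bT}{\boldsymbol T}
\newcommand{\bQ}{\boldsymbol Q}
\newcommand{\one}{\boldsymbol 1}

\title{A Short Proof of Asymptotic Normality for Multi-Quantile Estimators of Generalized Extreme Value Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lin, Kong and Azencott that the Three-Quantiles and Multi-Quantile estimators of Generalized Extreme Value (GEV) parameters are consistent and asymptotically normal, with explicit covariances. The ratio of two adjacent quantile spacings is an integral increasing in the shape parameter $\xi$, divided by an integral decreasing in $\xi$. Three quantiles are therefore global smooth coordinates on the GEV family, and all covariances are read off from one inverse Jacobian. The limit law of the empirical quantiles comes from a single iterated integral. The proof includes the case $\xi=0$, which the original argument excludes. We also show that all moments converge.
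\end{abstract}

\section{Introduction}

The non-degenerate limit laws of rescaled maxima of i.i.d.\ variables are the GEV distributions
\[
G_\theta(y)=\exp\Big(-\Big(1+\xi\,\frac{y-\mu}{\sigma}\Big)^{-1/\xi}\Big),
\qquad \theta=(\xi,\mu,\sigma)\in\Theta=\R^2\times(0,\infty).
\]
The formula applies where $1+\xi(y-\mu)/\sigma>0$, and is read as a limit when $\xi=0$. Three methods of estimating $\theta$ from an i.i.d.\ sample are known to be asymptotically normal on the following ranges of $\xi$.
\begin{enumerate}
\item Maximum likelihood, for $\xi>-1/2$ \citep{bucher2017}.
\item Probability weighted moments, for $\xi<1/2$ \citep{hosking1985,ferreira2015}.
\item The Three-Quantiles estimators of \citet{lka2024} and their weighted averages, called Multi-Quantile (MQ) estimators. Here the result is announced for all $\xi$ and proved for $\xi\ne0$.
\end{enumerate}
The third method has several precursors. \citet{pickands1975} estimated $\xi$ from a ratio of spacings, \citet{drees1995} studied mixtures of such estimators, and \citet{castillo1994} fitted the GEV distribution to triples of order statistics by reducing to one equation for the shape parameter.

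In this paper we give a simpler proof of the main result of \citet{lka2024}, namely their Theorem 4.1 together with their Theorems 3.1 and 3.3, \emph{for every $\theta\in\Theta$}. The simplification comes from keeping the quantile function in its familiar integral form and measuring both spacings from the middle quantile. Identifiability is then visible by inspection, and the estimator itself never has to be differentiated.

Besides calculus and basic facts on convergence in law, we use two standard tools.
\begin{enumerate}
\item[(a)] If the moment generating functions of a sequence of random vectors converge pointwise to that of a Gaussian vector, then the sequence converges in law to that vector (\citealp{curtiss1942}, applied to each linear form).
\item[(b)] The delta method: if $\sqrt N(V_N-v)$ converges in law and $\phi$ is differentiable at $v$, then $\sqrt N(\phi(V_N)-\phi(v))=\phi'(v)\sqrt N(V_N-v)+o_P(1)$ \citep[Theorem 3.1]{vdv1998}.
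\end{enumerate}

Asymptotic normality is proved in Sections \ref{sec:quantiles}, \ref{sec:3q} and \ref{sec:mq}, and convergence of moments in Section \ref{sec:moments}. Section \ref{sec:compare} compares the proof with the original one. The Appendix checks that the estimators and formulas are those of \citet{lka2024}.

\section{Limit law of empirical quantiles}\label{sec:quantiles}

For a percentile $0<q<1$, let $x(q)=-\log(-\log q)$. For every $\theta\in\Theta$, the quantile function of $G_\theta$ and its derivative are
\begin{equation}\label{eq:T}
T(q)=\mu+\sigma\int_0^{x(q)}e^{\xi v}\,dv,
\qquad
T'(q)=\frac{\sigma}{q\,(-\log q)^{1+\xi}}.
\end{equation}
Write an i.i.d.\ sample from $G_\theta$ as $T(U_1),\dots,T(U_N)$, where the $U_n$ are independent and uniform on $(0,1)$, with order statistics $U_{(1)}<\dots<U_{(N)}$. The empirical $q$-quantile is then
\begin{equation}\label{eq:That}
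\hat T_N(q)=T\big(U_{(\lceil Nq\rceil)}\big)=T\big(q\,e^{Z_N(q)/\sqrt N}\big),
\qquad\text{where}\quad
Z_N(q)=\sqrt N\log\frac{U_{(\lceil Nq\rceil)}}{q}.
\end{equation}
The following limit law is classical. The idea of taking logarithms goes back to \citet{renyi1953}, and \eqref{eq:product} is the usual product moment formula for uniform order statistics \citep[Chapter 3]{david2003}. We include a proof to keep the paper self-contained.

\begin{theorem}\label{th:quantiles}
Let $q_1,\dots,q_k\in(0,1)$, with repetitions allowed. For all real $t_1,\dots,t_k$,
\begin{equation}\label{eq:mgf}
\lim_{N\to\infty}\log E\exp\Big(\sum_i t_iZ_N(q_i)\Big)
=\frac12\sum_{i,j}t_it_j\Big(\frac1{\max(q_i,q_j)}-1\Big).
\end{equation}
The variables $\sqrt N(\hat T_N(q_i)-T(q_i))$ converge jointly in law to a centered Gaussian vector with covariances $K(q_i,q_j)$, where
\begin{equation}\label{eq:K}
K(p,q)=\sigma^2\,\frac{\min(p,q)-pq}{pq\,(\log p\,\log q)^{1+\xi}}.
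\end{equation}
\end{theorem}

\begin{proof}
The order statistics have density $N!$ on $\{0<u_1<\dots<u_N<1\}$. Integrating out $u_1,u_2,\dots$ in this order gives
\begin{equation}\label{eq:product}
E\prod_{n=1}^N U_{(n)}^{c_n}=\prod_{n=1}^N\frac{n}{n+c_1+\dots+c_n}
\end{equation}
whenever all denominators are positive. Let $f(u)=u^{-1}\sum_i t_i\,1_{\{u\ge q_i\}}$. Both $f$ and $f^2$ have bounded variation on $(0,1]$, so their Riemann sums have error $O(1/N)$. Since $\lceil Nq_i\rceil\le n$ is equivalent to $q_i\le n/N$, formula \eqref{eq:product} yields, for large $N$,
\[
\log E\prod_i U_{(\lceil Nq_i\rceil)}^{\,t_i\sqrt N}
=-\sum_{n=1}^N\log\Big(1+\frac{f(n/N)}{\sqrt N}\Big)
=-\sqrt N\int_0^1 f+\frac12\int_0^1 f^2+O(N^{-1/2}).
\]
The first term on the right is the centering $\sqrt N\sum_i t_i\log q_i$, and the second is the right side of \eqref{eq:mgf}. This proves \eqref{eq:mgf}, so the $Z_N(q_i)$ have a joint Gaussian limit by (a). Applying (b) to \eqref{eq:That} multiplies the $i$-th coordinate by $q_iT'(q_i)=\sigma(-\log q_i)^{-1-\xi}$, which gives \eqref{eq:K}.
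\end{proof}

\section{Three-Quantiles estimators}\label{sec:3q}

Fix a triplet $\bq=[q_1,q_2,q_3]$ with $0<q_1<q_2<q_3<1$, and let $x_j=x(q_j)$, so that $x_1<x_2<x_3$. Let $\one,\bT,\bQ,\dot{\bQ}$ be the column vectors of $\R^3$ with respective coordinates
\[
1,\qquad T_j=T(q_j),\qquad Q_j=\int_0^{x_j}e^{\xi v}\,dv,\qquad
\dot Q_j=\partial_\xi Q_j=\int_0^{x_j}v\,e^{\xi v}\,dv.
\]

\subsection{Three quantiles as coordinates on the GEV family}

\begin{theorem}\label{th:H}
The map $\theta\mapsto\bT=\mu\one+\sigma\bQ$ is a bijection from $\Theta$ onto $\{T_1<T_2<T_3\}$, and its inverse $H$ is $C^\infty$.
\end{theorem}

\begin{proof}
Dividing both spacings by $\sigma e^{\xi x_2}$ gives
\begin{equation}\label{eq:rho}
\frac{T_3-T_2}{T_2-T_1}=\rho(\xi),
\qquad\text{where}\quad
\rho(\xi)=\frac{\int_0^{x_3-x_2}e^{\xi v}\,dv}{\int_0^{x_2-x_1}e^{-\xi v}\,dv}.
\end{equation}
As $\xi$ runs over $\R$, the numerator increases from $0$ to $\infty$ with positive derivative, and the denominator decreases from $\infty$ to $0$. So $\rho$ is a $C^\infty$ diffeomorphism from $\R$ onto $(0,\infty)$. For any $T_1<T_2<T_3$, the system $\bT=\mu\one+\sigma\bQ$ is thus equivalent to
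\begin{equation}\label{eq:H}
\xi=\rho^{-1}\Big(\frac{T_3-T_2}{T_2-T_1}\Big),\qquad
\sigma=\frac{T_2-T_1}{Q_2-Q_1},\qquad
\mu=T_1-\sigma Q_1.
\end{equation}
These are smooth functions of $\bT$, and $\sigma>0$.
\end{proof}

\subsection{Asymptotic normality of Three-Quantiles estimators}

\begin{definition}[Three-Quantiles estimator]
Let $\hat{\bT}_N$ be the vector with coordinates $\hat T_N(q_j)$, where $N$ is large enough for the three ranks $\lceil Nq_j\rceil$ to be distinct. The \emph{Three-Quantiles estimator} of $\theta$ is $\hat\theta_N(\bq)=(\hat\xi_N,\hat\mu_N,\hat\sigma_N)=H(\hat{\bT}_N)$.
\end{definition}

For two triplets $\bq,\bq'$, let $K(\bq,\bq')$ be the $3\times3$ matrix with entries $K(q_i,q'_j)$. A star denotes transposition, and $\times$ denotes the cross product, written as a row.

\begin{theorem}\label{th:3q}
For every $\theta\in\Theta$, the estimator $\hat\theta_N(\bq)$ is consistent, and $\sqrt N(\hat\theta_N(\bq)-\theta)$ converges in law to $\mathcal N(0,\Gamma)$ with $\Gamma=D\,K(\bq,\bq)\,D^*$. The rows of $D$, corresponding to $\xi,\mu,\sigma$, are
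\begin{equation}\label{eq:rows}
W(\bq)=\frac{\one\times\bQ}{\sigma d},\qquad
\frac{\bQ\times\dot{\bQ}}{d},\qquad
\frac{\dot{\bQ}\times\one}{d},
\qquad\text{where}\quad d=\det[\dot{\bQ},\one,\bQ]\neq0.
\end{equation}
\end{theorem}

\begin{proof}
The map $\theta\mapsto\mu\one+\sigma\bQ$ has Jacobian matrix $[\sigma\dot{\bQ},\one,\bQ]$. By Theorem \ref{th:H} and the chain rule, this matrix has inverse $D=H'(\bT)$, and \eqref{eq:rows} is Cramer's rule. Theorem \ref{th:quantiles} and (b) give
\begin{equation}\label{eq:linear}
\sqrt N(\hat\theta_N(\bq)-\theta)=D\,\sqrt N(\hat{\bT}_N-\bT)+o_P(1).
\end{equation}
The Gaussian limit follows, and it implies consistency.
\end{proof}

\section{Multi-Quantile estimators}\label{sec:mq}

\begin{definition}[Multi-Quantile estimator]
Fix triplets $\bq^1,\dots,\bq^m$, which may share percentiles, and a row $\mathbf w$ of $m$ real weights with sum $1$. Let $\eta_N^s=\hat\xi_N(\bq^s)$. The \emph{Multi-Quantile estimator} of $\xi$ is $X_N=\sum_s w_s\eta_N^s$.
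\end{definition}

\begin{theorem}\label{th:mq}
For every $\theta\in\Theta$, the vector $\big(\sqrt N(\eta^s_N-\xi)\big)_{s\le m}$ converges in law to $\mathcal N(0,\Lambda)$, where
\begin{equation}\label{eq:Lambda}
\Lambda(s,t)=W(\bq^s)\,K(\bq^s,\bq^t)\,W(\bq^t)^*.
\end{equation}
The estimator $X_N$ is consistent, and $\sqrt N(X_N-\xi)$ converges in law to $\mathcal N(0,\mathbf w\Lambda\mathbf w^*)$. The matrix $\Lambda$ is a smooth function of $\xi$ and the percentiles, and does not involve $\mu$ or $\sigma$.
\end{theorem}

\begin{proof}
Take the first coordinate of \eqref{eq:linear} for each triplet, and apply Theorem \ref{th:quantiles} to all $3m$ percentiles together. This gives the joint limit, and hence the limit of $\sqrt N(X_N-\xi)=\sum_s w_s\sqrt N(\eta_N^s-\xi)$. By \eqref{eq:rows} and \eqref{eq:K}, $\sigma W$ and $K/\sigma^2$ are smooth functions of $\xi$ and the percentiles alone.
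\end{proof}

Since the weights may have either sign, the theorem covers the optimized MQ estimator. When $\Lambda$ is invertible, this estimator uses $\mathbf w=z^*\Lambda^{-1}/(z^*\Lambda^{-1}z)$ with $z=[1,\dots,1]^*$, and its asymptotic variance is $1/(z^*\Lambda^{-1}z)$.

\section{Convergence of moments}\label{sec:moments}

Theorem 4.1 of \citet{lka2024} also describes $\Lambda(s,t)$ as the limit of $N\,\mathrm{Cov}(\eta_N^s,\eta_N^t)$. Read literally, this is stronger than convergence in law, and it requires a uniform integrability argument which is not given there. We supply one here.

\begin{theorem}\label{th:moments}
For every $\theta\in\Theta$, triplet $\bq$ and $r\ge1$, one has $E|\sqrt N(\hat\theta_N(\bq)-\theta)|^r=O(1)$ as $N\to\infty$. Hence all joint moments converge in Theorems \ref{th:3q} and \ref{th:mq}. In particular, $N\,\mathrm{Cov}(\hat\theta_N(\bq))\to\Gamma$ and $N\,\mathrm{Cov}(\eta_N^s,\eta_N^t)\to\Lambda(s,t)$.
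\end{theorem}

\begin{proof}
Let $Z_N=(Z_N(q_j))_{j\le3}$. By \eqref{eq:That}, $\hat\theta_N-\theta$ is a fixed smooth function of $Z_N/\sqrt N$ that vanishes at $0$. So there are $A,\epsilon>0$ such that $\sqrt N|\hat\theta_N-\theta|\le A|Z_N|$ when $|Z_N|\le\epsilon\sqrt N$. Otherwise $\sqrt N<|Z_N|/\epsilon$, so in all cases
\[
\sqrt N\,|\hat\theta_N-\theta|\le|Z_N|\,\big(A+|\hat\theta_N-\theta|/\epsilon\big).
\]
Every moment of $|Z_N|$ is $O(1)$ by \eqref{eq:mgf}. By the Cauchy--Schwarz inequality, it suffices to prove the same for $|\hat\theta_N|$.

The points $u_j=U_{(\lceil Nq_j\rceil)}$ cut $(0,1)$ into four intervals. Let $g\le1/4$ be the smallest of their lengths. Uniform spacings are exchangeable, so each length has the law of some $U_{(n)}$, where $n/N$ has a positive limit. For fixed $p>0$ and large $N$, \eqref{eq:product} gives $E\,U_{(n)}^{-p}\le(1-p/n)^{-N}=O(1)$. Thus every moment of $1/g$ is $O(1)$.

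Call a quantity \emph{tame} if its absolute value is at most $g^{-C}$ for some $C=C(\theta,\bq)$. Constants are tame, and so are sums and products of tame quantities. It remains to show that $\hat\theta_N$ is tame. For $u\in[u_1,u_3]$ we have
\[
g\le1-u\le-\log u\le1/u\le1/g,
\]
so by \eqref{eq:T} the functions $T$, $T'$ and $1/T'$ are tame uniformly on this interval. By the mean value theorem, the two spacings $T(u_{j+1})-T(u_j)$ and their reciprocals are tame. Hence so are $\rho(\hat\xi_N)$ and $1/\rho(\hat\xi_N)$.

Let $\delta=\frac12\min(x_2-x_1,x_3-x_2)$. Apply Jensen's inequality to the numerator of $\rho(t)$ if $t\ge0$, and to its denominator if $t\le0$, and bound the other integrand by $1$. This gives
\[
e^{\delta|t|}\le\max\big(\rho(t)/\rho(0),\ \rho(0)/\rho(t)\big).
\]
So $e^{|\hat\xi_N|}$ is tame. Then $\hat\xi_N$ is tame, as are $Q_1$ and $1/(Q_2-Q_1)$ evaluated at $\hat\xi_N$. By \eqref{eq:H}, $\hat\sigma_N$ and $\hat\mu_N$ are tame too. This proves the moment bounds, and convergence of moments follows by uniform integrability.
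\end{proof}

\section{Comparison with the original proof}\label{sec:compare}

Both proofs apply the delta method to empirical quantiles. They differ in the following steps.

\begin{enumerate}
\item \emph{Recovering $\theta$ from three quantiles.} \citet{lka2024} expand a determinant and multiply by $\xi$, which introduces an extraneous root at $0$. They then locate the critical point of the resulting function, study its variations, and separate the two roots according to the sign of $\xi$. At $\xi=0$ the roots merge and the derivative needed for the inverse function theorem vanishes. The monotone quotient \eqref{eq:rho} replaces this analysis and has no exceptional value.

\item \emph{Covariances.} The original proof uses implicit differentiation for $\hat\xi_N$. It then computes the covariance of an auxiliary estimator of $\bQ$, its cross-covariance with $\hat{\bT}_N$, and four more gradients, to obtain the diagonal of $\Gamma$. Inverting the explicit matrix $[\sigma\dot{\bQ},\one,\bQ]$ gives all of $\Gamma$ at once. The invariance of $\Lambda$ under location and scale, which rests on a separate corollary there, can be read from the formulas.

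\item \emph{Empirical quantiles.} The original proof quotes Corollary 21.5 of \citet{vdv1998}, which that book derives from Hadamard differentiability of the quantile map. Here the elementary integral \eqref{eq:product} suffices. If the limit law of empirical quantiles is quoted instead, the three short proofs of Sections \ref{sec:3q} and \ref{sec:mq} are the entire argument for asymptotic normality.
\end{enumerate}

\citet{lka2024} also report numerically that the optimized variance approaches the Cram\'er--Rao bound, and they outline an extension to block maxima. These points are not part of their theorems and are not treated here.

\section{APPENDIX: Agreement with the original formulas}

\textbf{The estimator.} \citet{lka2024} set $a_1=x_3-x_1$, $a_2=x_3-x_2$ and $b=(T_3-T_2)/(T_3-T_1)$, and they recover $\xi$ as the non-zero root of
\[
h(t)=e^{-ta_2}-b\,e^{-ta_1}-1+b.
\]
(The term $-1$ appears in the proof of their Theorem 3.1, though not in its statement.) Let $\beta=\rho/(1+\rho)$, so that \eqref{eq:rho} reads $b=\beta(\xi)$. For $t\ne0$,
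\[
\beta(t)=\frac{1-e^{-ta_2}}{1-e^{-ta_1}},
\qquad
h(t)=(1-e^{-ta_1})\,\big(b-\beta(t)\big).
\]
Their root is therefore the $\xi$ of \eqref{eq:H}. The only exception is $b=\beta(0)$, where there is no non-zero root and \eqref{eq:H} gives $\xi=0$. Their $\mu$ and $\sigma$ solve the same linear system as ours.

\textbf{The vector $W$.} Differentiating $\beta(\xi)=b$ with respect to $\bT$ gives $W(\bq)=\alpha V$, where, for $\xi\ne0$,
\[
\alpha=\frac1{\beta'(\xi)}=\frac{1-e^{-\xi a_1}}{a_2e^{-\xi a_2}-b\,a_1e^{-\xi a_1}},
\qquad
V=\partial_{\bT}b=\frac{[\,T_3-T_2,\ T_1-T_3,\ T_2-T_1\,]}{(T_3-T_1)^2}.
\]
This is their formula (17), so \eqref{eq:Lambda} is their formula (24).

\textbf{The kernel $K$.} Their formula (25) has $\max$ where \eqref{eq:K} has $\min$. This is a misprint: with $\max$, the lower and upper empirical quartiles would have limiting correlation $3$.

\end{document}
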